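\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}

\newcommand{\sig}{\operatorname{sig}}
\newcommand{\step}[2]{\medskip\noindent$\bullet$ \textbf{Step #1. #2}}

\title{Non-sequential Mechanisms for Multi-type Resource Allocation:\\ Nearly Tight Elicitation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $p$ types of resources are allocated to $n$ agents whose preferences are $O$-legal and lexicographic: the agents share an importance order on the types, and their ranking of a type may depend on the more important items they receive. A sequential mechanism needs only $pn$ of these conditional rankings. Sikdar, Guo, Wang, Xia, and Cao showed that every mechanism satisfying strategyproofness and \emph{non-bossiness of more important types} can be run sequentially. We determine, up to a factor of $n^{o(1)}$, how much is lost when the second axiom is replaced by ordinary non-bossiness. Every strategyproof and non-bossy mechanism can be computed from $n+(p-1)n^2$ adaptively chosen conditional rankings. Our main result is that for every $p\ge2$ and all large $n$, some group-strategyproof mechanism requires $p\,n^{2-o(1)}$ of them, even for randomized procedures with constant success probability. For comparison, an entire profile with two types consists of $n^2+n$ rankings. The lower bound also applies to pairwise comparisons of bundles. The mechanism that attains it is neither Pareto-optimal nor neutral.
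\end{abstract}

\section{Introduction}

Consider a university that gives each new student a laboratory and a dormitory room. Every student cares first about the laboratory, and her ranking of the rooms depends on where she will work. If the laboratories are assigned first, the housing office asks her a single question: how does she rank the rooms, given her laboratory? If the two decisions are entangled, it may also have to ask how she would rank the rooms at laboratories she will never join. This is a multi-type resource allocation problem (MTRA) \citep{Moulin95,MX16}. With $n$ agents and $p$ types, each agent has more than $n^{p-1}$ conditional rankings, and only $p$ of them concern situations that actually arise.

\citet{SGWXC21} showed that incentive axioms can make the hypothetical questions unnecessary. By their Theorem~3, a mechanism on $O$-legal lexicographic preferences that satisfies strategyproofness and \emph{non-bossiness of more important types} is a conditional rule net (CR-net). A CR-net allocates the types one after another by local mechanisms, so it uses $pn$ rankings.

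Their second axiom is tailored to the importance order. It prevents an agent from using her reports on minor types to move other agents' items of major types. Ordinary non-bossiness demands less: an agent whose whole bundle stays the same cannot change anybody else's bundle. The overview in their introduction describes the decomposition in terms of non-bossiness, while the theorem itself assumes the stronger axiom. This leads to two questions: (1) \emph{does any of the economy of sequential mechanisms survive under ordinary non-bossiness?}, and (2) \emph{how far from sequential can a strategyproof and non-bossy mechanism be?}

\subsection{Contributions}

We measure the distance from being sequential by the number of \emph{queries} needed to compute the allocation, where a query reveals one conditional ranking of one agent. All results are for deterministic mechanisms on the $O$-legal lexicographic domain. We show:

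\begin{itemize}
\item In Theorem~\ref{thm:upper}, that every strategyproof and non-bossy mechanism can be computed with $n+(p-1)n^2$ queries. The overhead relative to a CR-net is therefore at most $n$, however many types there are. Without non-bossiness, almost the whole profile may be needed (Proposition~\ref{prop:bossy}).

\item In Theorem~\ref{thm:lower}, our main result, that for every $p\ge2$ and all large $n$ there is a group-strategyproof, and in particular strategyproof and non-bossy, mechanism that requires
\[
p\,n^2\,2^{-O(\sqrt{\log n\log\log n})}=p\,n^{2-o(1)}
\]
queries. This holds on average over a fixed distribution of profiles, for every randomized procedure with constant success probability.

\item In Corollary~\ref{cor:far}, that under this distribution every CR-net outputs the same allocation as this mechanism with probability at most $n^{-1+o(1)}$.
\end{itemize}

Thus the worst-case price of weakening the axiom is a factor of $n^{1-o(1)}$, uniformly in $p\ge2$. Like the decomposition theorem, our bounds impose no efficiency or symmetry requirement, and our mechanism is neither Pareto-optimal nor type-wise neutral. We obtain it by the probabilistic method. The lower bound covers any question that can be answered from one conditional ranking, but not arbitrary messages.

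\section{Related Work and Discussion}

The closest work is that of \citet{SGWXC21}, which builds on sequential voting and CR-nets in multi-issue domains \citep{LX09,XC10}. Characterizations of strategyproof and non-bossy mechanisms on other multi-type domains, under further axioms, are given by \citet{MT15}, \citet{MX16}, and \citet{FKK24}. Recently, \citet{Wang26} determined the largest extension of the separable lexicographic domain on which typewise top trading cycles retains its characterizing axioms. For a single type, \citet{GT22} study complexity measures of particular matching mechanisms. We know of no earlier bounds on eliciting conditional preferences for the whole class of strategyproof and non-bossy mechanisms.

Our methods come from query complexity. The upper bound adapts the classical argument that certificates for different outputs must conflict \citep{AUY83}. Applied directly, that argument gives $(pn)^2$ queries, and we save a factor of $p$ by using the importance order. The lower bound is related to the gap between decision trees and partitions of a cube into subcubes. \citet{GPW15} obtained a gap with exponent $3/2$, and \citet{AKK16} obtained exponent $2-o(1)$ by iterating the cheat sheets of \citet{ABK16}. Step~1 of our proof is a variant of these pointer constructions.

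These separations do not by themselves yield mechanisms. A subcube may fix any set of variables, whereas an allocation uses each agent once and each item once. The constraint on agents alone leads to the \emph{process functions} studied in the theory of indefinite causal order \citep{BW16}. The best separation we know of in that setting is due to \citet{AMP25}, whose recursion has $T$ parties and needs $T^{\log_3 4}\approx T^{1.26}$ queries. Our main technical contribution, in Steps~2 and~3, is a partition with exponent $2-o(1)$ that respects the constraints on both agents and items. One ingredient is the use of majorities of randomly placed copies, an idea of \citet{UW87}.

\section{Preliminaries}

An MTRA has agents $N=\{1,\dots,n\}$ and types $D_1,\dots,D_p$, each consisting of $n$ items. A \emph{bundle} is an element of $D_1\times\dots\times D_p$. An \emph{allocation} $A$ gives each agent $j$ a bundle $A(j)$ and uses each item once. We write $[m]=\{1,\dots,m\}$, and logarithms are to base $2$.

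\paragraph{$O$-legal Lexicographic Preferences.}
Fix the importance order $O=[D_1\rhd\dots\rhd D_p]$. An \emph{entry} is a pair $(j,u)$, where $j$ is an agent and $u\in D_1\times\dots\times D_{i-1}$ for some $i\le p$. A \emph{profile} $P$ assigns to each such entry an arbitrary linear order on $D_i$. These orders form the conditional preference tables of the agents' CP-nets \citep{BBDHP04}. Agent $j$ compares two bundles at the first type where they differ, using the entry $(j,u)$ for their common prefix $u$. This defines a linear order $\succ_j$ on bundles.

The \emph{path} of an allocation $A$ consists of the $pn$ entries $(j,u)$ such that $u$ is a proper, possibly empty, prefix of $A(j)$.

\paragraph{Desirable Properties.}
A \emph{mechanism} $f$ maps profiles to allocations. It is
\begin{itemize}
\item \emph{strategyproof}, if no agent can obtain a bundle she strictly prefers by changing her report;
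\item \emph{non-bossy}, if $f(P)=f(P')$ whenever $P$ and $P'$ differ only in the report of one agent $j$ and $f(P)(j)=f(P')(j)$;
\item \emph{group-strategyproof}, if no coalition can change its reports so that all of its members are weakly better off and one is strictly better off.
\end{itemize}

\paragraph{Queries and CR-nets.}
A \emph{query} reveals the order in one entry. A \emph{procedure} knows the mechanism, chooses queries adaptively, and outputs an allocation. We place no limit on its computation. One query suffices to answer a comparison between two bundles, so lower bounds on queries apply to comparisons too.

An $O$-legal \emph{CR-net} allocates $D_1,\dots,D_p$ in this order. For $D_i$ it applies a local mechanism, which may depend on the allocation so far, to the agents' rankings of $D_i$ given the items they hold. It can therefore be computed with $pn$ queries.

\section{Eliciting Non-bossy Mechanisms Under Lexicographic Preferences}

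We begin with a consequence of the standard monotonicity argument, compare Lemma~1 of \citet{SGWXC21}.

\begin{lem}\label{lem:path}
Let $f$ be strategyproof and non-bossy. If $P'$ agrees with $P$ on the path of $f(P)$, then $f(P')=f(P)$.
\end{lem}
\begin{proof}
Let $A=f(P)$, and move from $P$ to $P'$ one agent at a time. The set of bundles that agent $j$ ranks above $A(j)$ is determined by her entries on the path of $A$, so it is the same under both of her reports. If her change of report gave her a bundle in this set, she could manipulate from the old report. If it gave her a bundle below $A(j)$, she could manipulate from the new one. So she keeps $A(j)$, and by non-bossiness the allocation remains $A$.
\end{proof}

\begin{thm}\label{thm:upper}
Under $O$-legal lexicographic preferences, every strategyproof and non-bossy mechanism can be computed deterministically in at most $1+(p-1)n$ rounds, each with at most one query per agent. In particular, $n+(p-1)n^2$ queries suffice.
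\end{thm}
\begin{proof}
Let $P$ be the true profile and $A^*=f(P)$. Repeat the following. Choose any profile $Q$ consistent with the answers so far, and let $A=f(Q)$. If the whole path of $A$ has been queried, output $A$, which is correct by Lemma~\ref{lem:path}. Otherwise, ask each agent for her first unqueried entry on the path of $A$, if she has one.

We claim that every round queries a new entry on the path of $A^*$. This is clear if $A=A^*$, so suppose that $A\ne A^*$. Then $P$ and $Q$ differ at an entry $(j,u)$ that lies on both paths. Otherwise, the profile that copies $Q$ on the path of $A$ and copies $P$ elsewhere would have both outcomes, by Lemma~\ref{lem:path}. Since $Q$ is consistent with the answers, $(j,u)$ is unqueried. So agent $j$ is asked for an entry $(j,u')$ with $u'$ a prefix of $u$, and this entry lies on the path of $A^*$.

That path has $pn$ entries, and the first round queries $n$ of them.
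\end{proof}

Non-bossiness is needed here, even for Pareto-optimal mechanisms.

\begin{prop}\label{prop:bossy}
For $n\ge3$, there is a strategyproof and Pareto-optimal mechanism for which every deterministic procedure queries, in the worst case, at least a $1-2/n$ fraction of all $n+n^2+\dots+n^p$ entries.
\end{prop}
\begin{proof}
Agents $1,\dots,n-2$ pick their favorite remaining bundles in turn. Regard the order in each of their entries as a permutation. Agent $n-1$ picks next if the product of the signs of these permutations is $+1$, and agent $n$ picks next otherwise. No report affects its sender's options, and every outcome is that of a serial dictatorship. So the mechanism is strategyproof and Pareto-optimal.

Take a profile in which the last two agents have identical preferences. Transposing two items in any entry of the first $n-2$ agents either changes one of their bundles or exchanges the last two bundles. Hence each of these entries must be queried.
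\end{proof}

\section{Strategyproof Mechanisms That Are Far from Sequential}

We now ask whether the factor $n$ lost in Theorem~\ref{thm:upper} is necessary. We first describe a way of building mechanisms from partitions.

\begin{dfn}[Boards and tilings]
A \emph{board} of \emph{side} $s$ consists of $s$ agents, $s$ \emph{sites}, and a finite set of \emph{probes}. Each probe is placed in a \emph{cell}, which is a pair of an agent and a site. Agents and sites are both called \emph{lines}. The \emph{load} is the largest number of probes in one cell.

A \emph{table} assigns a bit to every probe. A \emph{box} assigns bits to a set of probes, no two of which share a line. We identify a box with the set of tables that extend it. A \emph{tiling} of a set of tables is a partition of that set into boxes, called its \emph{tiles}. A tiling of the board is a tiling of the set of all tables.
\end{dfn}

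Two boxes are disjoint exactly when they give opposite bits to some probe.

Suppose that we have a tiling of a board of side $s$ and load at most $\Lambda$, where $\Lambda\ge1$ and $n\ge2\Lambda s$. Identify the agents of the board with $s$ members of $N$. The \emph{tiling mechanism} has stages $q=1,\dots,\lfloor p/2\rfloor$. Stage $q$ allocates $D_{2q-1}$ and $D_{2q}$ as follows.

\begin{enumerate}
\item In $D_{2q-1}$, reserve $\Lambda$ items for each site and one \emph{idle} item for each agent of the board. Associate with each probe $\pi$ an item $d_\pi$ reserved for its site, using distinct items for probes in the same cell. In $D_{2q}$, reserve two items $0_j,1_j$ for each agent $j$ of the board. These choices are fixed in advance.
\item Let $u_j$ be the items that $j$ received in earlier stages. For each probe $\pi$ of $j$, set $t(\pi)=1$ if the entry $(j,(u_j,d_\pi))$ ranks $1_j$ above $0_j$, and $t(\pi)=0$ otherwise. Let $T$ be the tile containing the table $t$.
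\item If $T$ gives the bit $o$ to a probe $\pi$ of $j$, then $j$ receives $(d_\pi,o_j)$. Every other agent $j$ of the board receives her idle item and $0_j$. The agents outside the board receive the leftover items in a fixed order.
\end{enumerate}
If $p$ is odd, $D_p$ is allocated in a fixed way. The result is an allocation because $T$ uses each line at most once. Distinct probes of one agent have distinct items, so the allocation made in a stage determines its tile.

\begin{lem}\label{lem:mech}
Every tiling mechanism is group-strategyproof, strategyproof, and non-bossy.
\end{lem}
\begin{proof}
Suppose that $f(P)\ne f(P')$, and let $q$ be the first stage whose tiles differ. The two tiles give opposite bits to a probe $\pi$, say of agent $j$. The earlier stages coincide, so both bits come from the same entry, and $j$ has changed her report. She receives the same items of the first $2q-1$ types under both profiles. Under $P$ she receives the one of $0_j,1_j$ that $P$ ranks higher given these items, and under $P'$ she receives the other. Thus every misreport that changes the allocation makes some misreporting agent strictly worse off. All three properties follow.
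\end{proof}

\begin{example}
Take a board of side $3$ with two probes $\pi_j,\pi'_j$ in each diagonal cell $(j,j)$, with indices modulo $3$. Two tiles set $(\pi_1,\pi_2,\pi_3)$ to $000$ and to $111$. The other six set $\pi_{j+1}=0$, $\pi_{j+2}=1$, and $\pi'_j=o$, for each $j$ and each bit $o$. This is a tiling, because a non-constant cyclic string of three bits contains the pattern $01$ exactly once. It is the three-party Lugano process \citep[see][]{BW16,AMP25}.

With $n=12$ and $p=2$, each of the three agents receives an item of $D_1$ that depends on how the other two rank $D_2$. The mechanism is therefore not a CR-net.
\end{example}

The \emph{sum} of several boards is their disjoint union. On a sum, a product of boxes is a box, and a product of tilings of sets is a tiling of the product set. We need one more fact.

\begin{lem}\label{lem:two}
Any one box belongs to a tiling of the board. Any two disjoint boxes belong to a common tiling of the board.
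\end{lem}
\begin{proof}
For one box, take all assignments to the probes it fixes. Now let $B_0$ and $B_1$ give the bits $0$ and $1$ to a probe $\pi$. For each $o\in\{0,1\}$, take all assignments to the probes fixed by $B_o$ that give the bit $o$ to $\pi$.
\end{proof}

\begin{thm}\label{thm:lower}
There are constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and $p\ge2$. There are a group-strategyproof and non-bossy mechanism $f$ on $O$-legal lexicographic preferences, and a distribution $\mu$ over profiles, such that every randomized procedure that outputs $f(P)$ with probability at least $\delta$ makes at least
\[
\Big(\delta-\frac{2}{n^2}\Big)\,p\,n^2\,2^{-C\sqrt{\log n\log\log n}}
\]
queries in expectation. The probability and the expectation are over $P\sim\mu$ and the procedure's coins.
\end{thm}

\begin{proof}
Step~1 defines a search problem whose solutions, called witnesses, have size $n^{1-o(1)}$ but take $n^{2-o(1)}$ queries to find. Step~2 turns witnesses into tiles of a board of side at most $n$. Step~3 shows that this can be done with small load and with few witnesses lost. Step~4 applies the tiling mechanism.

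We use the parameters
\[
L=\lceil 6\log n\rceil,\qquad K=33L+1,\qquad m=2^{\lceil\sqrt{\log n\log\log n}\,\rceil},\qquad \ell=1+m\log m .
\]
Let $h$ be the largest integer such that $2(h+1)\ell m(LKm)^h\le n$. For large $n$ we have $h\ge1$ and $m^{-m}\le n^{-2}$. Put
\[
\beta=(h+1)\ell,\qquad s_k=\beta m(Km)^k\quad(0\le k\le h),
\]
so that $2L^hs_h\le n$. We have $h\le\log n/\log m\le\sqrt{\log n/\log\log n}$, and the maximality of $h$ gives $m^h>n/\big(2(h+2)\ell m^2(LK)^{h+1}\big)$. Since $\log(LK)=O(\log\log n)$,
\begin{equation}\label{eq:H}
H:=\Big(\frac{m(m-1)}4\Big)^h\ \ge\ \frac{m^{2h}}{8^h}\ \ge\ n^2\,2^{-O(\sqrt{\log n\log\log n})}.
\end{equation}

\step{1}{A search problem with short witnesses.}

Take a complete tree of height $h$ in which every internal node $v$ has $m^2$ children $v_{ab}$, for $a,b\in[m]$. The children $v_{a1},\dots,v_{am}$ form \emph{group} $a$.

A \emph{symbol} is a string of $\ell$ bits. We read it as a one-bit \emph{flag} followed by a \emph{pointer} $\rho:[m]\to[m]$. Each leaf holds $h+1$ symbols, numbered $0,\dots,h$, and hence $\beta$ Boolean \emph{variables}. An \emph{input} assigns bits to all variables. Two partial assignments \emph{conflict} if they give opposite bits to some variable.

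We define the \emph{witnesses} of a node recursively. Each witness fixes some variables below the node. It also has a set of leaves called its \emph{spine}, and a symbol called its \emph{label}. The flag of a witness is the flag of its label.
\begin{itemize}
\item A witness of a leaf is any assignment to its $\beta$ variables. Its spine is the leaf itself, and its label is symbol $0$.
\item A witness of a node $v$ of height $k\ge1$ first specifies a group $a$ and witnesses $w_1,\dots,w_m$ of $v_{a1},\dots,v_{am}$, all with flag $1$. Its spine is the union of their spines. Its label is the bitwise XOR of the symbols numbered $k$ on its spine. Let $\rho$ be the pointer of this label. For each $a'\ne a$, the witness also specifies a witness $z_{a'}$ of $v_{a'\rho(a')}$ with flag $0$. It fixes the variables that these $2m-1$ witnesses fix.
\end{itemize}
A witness at height $k$ fixes $\beta(2m-1)^k\le s_k/m$ variables, including all variables on its spine.

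\begin{claim}\label{cl:conflict}
Distinct witnesses of the same node conflict.
\end{claim}
\begin{proof}
We use induction on the height, the case of a leaf being clear. Suppose that the two witnesses specify the same group. If they differ in some $w_b$, the induction hypothesis applies. If not, they have the same pointer and differ in some $z_{a'}$, and it applies again. Now suppose that they specify groups $a\ne a'$. Then some child in group $a'$ has a witness with flag $0$ in the first and a witness with flag $1$ in the second. These two are distinct, so they conflict.
\end{proof}

We define a distribution $\nu$ over inputs. Independently and uniformly, every node $v$ draws a pointer $\rho_v$, and every internal node draws a \emph{special group} $\alpha_v\in[m]$. The root has flag $1$. The child $v_{ab}$ has flag $0$ if $a\ne\alpha_v$ and $b=\rho_v(a)$, and flag $1$ otherwise. The label of a node $v$ is its flag followed by $\rho_v$. The spine of a leaf is itself, and the spine of an internal node is the union of the spines of the children in its special group. Finally, all symbols are drawn uniformly subject to one constraint for each node: if the node has height $k$, the XOR of the symbols numbered $k$ on its spine equals its label.

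By induction, every node has a witness that agrees with this input and has the spine and label just described. It is unique by Claim~\ref{cl:conflict}, and we call it the node's \emph{true witness}. The next claim is proved in Appendix~\ref{app:hard}.

\begin{claim}\label{cl:hard}
Suppose that a randomized algorithm reads leaves of an input drawn from $\nu$, and outputs the true witness of the root with probability at least $\delta$. Then it reads at least $(\delta-m^{-m})H$ leaves in expectation.
\end{claim}

\step{2}{Turning witnesses into tiles.}

A \emph{layout} for a node $v$ of height $k$ consists of a board of side $s_k$, a set of \emph{represented} witnesses of $v$, and a box $B(w)$ for each represented $w$. Every probe is \emph{named} by a variable below $v$. Probes with the same name are still distinct, and a table may give them different bits. We require:
\begin{enumerate}
\item[(L1)] every probe fixed by $B(w)$ is named by a variable that $w$ fixes to the same bit;
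\item[(L2)] the boxes $B(w)$ are distinct tiles of one tiling of the board;
\item[(L3)] each $B(w)$ fixes at most $s_k/m$ probes, and the board has at most $s_k^2/m$ probes.
\end{enumerate}
For a leaf, place one probe for each variable in $\beta$ distinct diagonal cells, and represent every witness by the corresponding assignment to the probes. This layout has load $1$.

Now let $v$ have height $k\ge1$, and suppose that its children have layouts of side $s=s_{k-1}$. Giving separate lines to all $m^2$ children would multiply the side by $m^2$, and we can afford only $Km$. So the children in one group must share lines. For each group $a$ we build three boards. All random choices below are independent.

\smallskip\noindent\emph{The overlay $Y_a$.}
Number the agents and the sites of each child's board by $\mathbb Z_s$. For each child in the group, translate all its probes by one uniformly random vector in $\mathbb Z_s^2$. Place the probes of all $m$ children on a single board $Y_a$ of side $s$. It has at most $s^2$ probes. We keep the notation $B(w)$ for the translated boxes. A tiling of a child's board becomes a tiling of $Y_a$ that ignores the other children's probes.

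\smallskip\noindent\emph{The stack $Z_a$.}
This board will hold witnesses of all $m$ children at once. Replace each line $r$ of $Y_a$ by $L$ lines $(r,1),\dots,(r,L)$. Copy each probe, with its name, into all $L^2$ cells that replace its cell. The board $Z_a$ has side $Ls$, at most $L^2s^2$ probes, and the same load as $Y_a$.

A \emph{chain} of length $b\le m$ is a sequence $c=(w_1,\dots,w_b)$ of represented witnesses of $v_{a1},\dots,v_{ab}$, all with flag $1$, such that $c(r)<L$ for every line $r$ of $Y_a$. Here $c(r)$ counts the boxes among $B(w_1),\dots,B(w_b)$ that use $r$. The map $r\mapsto(r,c(r)+1)$ defines an embedding $\iota_c$ of $Y_a$ into $Z_a$.

For the empty chain, let $R(c)$ fix no probe. For a chain $(c,w)$, obtain $R(c,w)$ by adding the assignment $\iota_c(B(w))$ to $R(c)$. By induction, $R(c)$ is a box that uses exactly the lines $(r,\lambda)$ with $\lambda\le c(r)$. In particular, it uses no line in the image of $\iota_c$.

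\begin{claim}\label{cl:stack}
For each $b$, the boxes $R(c)$ for chains $c$ of length $b$ are distinct tiles of one tiling of $Z_a$.
\end{claim}
\begin{proof}
The case $b=0$ is trivial. Given a tiling for length $b-1$, subdivide each of its tiles $R(c)$ by the image under $\iota_c$ of the tiling that (L2) provides for $v_{ab}$. The pieces are boxes, since that image shares no line with $R(c)$. They include $R(c,w)$ for every chain $(c,w)$.
\end{proof}

\noindent\emph{The signature board $S_a$.}
The position of a witness in the stack depends on the witnesses before it. The third board lets a single witness with flag $0$ exclude chains without knowing these positions.

Let $S_a$ be the sum of $L$ boards of side $32s$. On each of them, place one probe for every variable below group $a$, in a uniformly random cell. There are $\beta m^{2k-1}\le s^2$ such variables, so $S_a$ has at most $Ls^2$ probes.

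Let $g$ be a partial assignment to these variables. Among the probes named by variables that $g$ fixes, discard all that share a line with another such probe. Give the remaining ones their bits under $g$. The result is a box $\sig(g)$. Call $g$ \emph{clear} if each variable it fixes keeps more than $L/2$ of its $L$ probes. Any restriction of a clear assignment is clear. Since two majorities intersect, clear assignments that conflict have disjoint signatures.

We regard a chain as the union of its witnesses' assignments, and call it \emph{full} if it has length $m$ and is clear. For a full chain $c$, define the box $E(c)=R(c)\times\sig(c)$ on the sum $Z_a+S_a$. These boxes are pairwise disjoint by Claim~\ref{cl:stack}. Let $E_a$ be their union, and let $\overline E_a$ be its complement among the tables of $Z_a+S_a$.

\begin{claim}\label{cl:merge}
The set $\overline E_a$ has a tiling. If $z$ is a clear witness with flag $0$ of a child in group $a$, then $\overline E_a$ has a tiling that contains $\sig(z)$, viewed as a box that fixes no probe of $Z_a$.
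\end{claim}
\begin{proof}
We prove the second statement. Start with the tiling of $Z_a$ from Claim~\ref{cl:stack} for length $m$. Every full chain $c$ contains a witness with flag $1$ of the child to which $z$ belongs. So $c$ conflicts with $z$ by Claim~\ref{cl:conflict}, and $\sig(c)$ and $\sig(z)$ are disjoint.

By Lemma~\ref{lem:two}, we may multiply each tile $R(c)$, for $c$ full, by a tiling of $S_a$ that contains both $\sig(c)$ and $\sig(z)$. Multiply every other tile of $Z_a$ by a tiling of $S_a$ that contains $\sig(z)$. The resulting tiling of $Z_a+S_a$ contains every $E(c)$. It also contains $T\times\sig(z)$ for \emph{every} tile $T$ of $Z_a$. Merge the latter tiles into the single box $\sig(z)$, and remove the tiles $E(c)$.

The first statement follows from the same construction with $z$ omitted.
\end{proof}

\noindent\emph{The layout of $v$.}
Its board is the sum of $Y_a$, $Z_a$, and $S_a$ over all groups $a$. The side is $m(1+L+32L)s=s_k$, and the number of probes is at most $m(1+L^2+L)s^2\le mK^2s^2=s_k^2/m$.

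Consider a witness $w$ of $v$, given by a group $a$, a sequence $c=(w_1,\dots,w_m)$, and witnesses $z_{a'}$ for $a'\ne a$. We represent $w$ if $c$ is a full chain and every $z_{a'}$ is represented and clear. In this case we set
\[
B(w)=E(c)\times\prod_{a'\ne a}\big(B(z_{a'})\times\sig(z_{a'})\big).
\]
Here $E(c)$ lies on $Z_a+S_a$, the box $B(z_{a'})$ lies on $Y_{a'}$, and $\sig(z_{a'})$ lies on $S_{a'}$. No other probe is fixed. Property (L1) is immediate. The number of probes fixed is at most
\[
s+Ls+(m-1)\Big(\frac sm+\frac{Ls}m\Big)\le Ks=\frac{s_k}m,
\]
which completes (L3).

For (L2), partition the tables according to the set of groups $a$ for which the restriction to $Z_a+S_a$ lies in $E_a$. When this set is not a singleton, the part is a product of sets that have tilings, and we tile it arbitrarily. When the set is $\{a\}$, split the part further according to the full chain $c$ of group $a$. Each piece has the form
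\[
E(c)\times\{\text{all tables of }Y_a\}\times\prod_{a'\ne a}\big(\{\text{all tables of }Y_{a'}\}\times\overline E_{a'}\big).
\]
The chain $c$ determines a label for $v$, and hence a pointer $\rho$. For each $a'\ne a$, tile $Y_{a'}$ by the tiling that (L2) provides for the child $v_{a'\rho(a')}$. If a tile is $B(z)$ for a clear witness $z$ with flag $0$, multiply it by a tiling of $\overline E_{a'}$ that contains $\sig(z)$, using Claim~\ref{cl:merge}. Multiply every other tile by any tiling of $\overline E_{a'}$. The product over $a'\neq a$, multiplied by $E(c)$, is a tiling of the piece. It contains, as distinct tiles, the boxes $B(w)$ of all represented witnesses with this $a$ and $c$. This proves (L2).

\step{3}{Fixing the random choices.}

Step~2 yields a layout for every outcome of its random choices. These choices matter only for the load and for the set of represented witnesses. We prove the following in Appendix~\ref{app:random}.

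\begin{claim}\label{cl:random}
The root has a layout of load at most $L^h$ in which its true witness is represented with probability at least $1-n^{-2}$ over an input drawn from $\nu$.
\end{claim}

\step{4}{The mechanism and the distribution.}

Let $f$ be the tiling mechanism for this layout and a tiling provided by (L2). It is defined because $n\ge2L^hs_h$, and it has the required incentive properties by Lemma~\ref{lem:mech}.

To draw a profile from $\mu$, draw independent inputs $\xi_1,\dots,\xi_{\lfloor p/2\rfloor}$ from $\nu$. For each stage $q$ and each probe $\pi$, say of agent $j$, let $o$ be the bit that $\xi_q$ gives to the name of $\pi$. Every entry of $j$ for $D_{2q}$ whose prefix ends in $d_\pi$ ranks $o_j$ first and the other items in a fixed order. All other entries are fixed in advance. Thus an entry for $D_{2q}$ depends on at most one variable, and that variable belongs to $\xi_q$.

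Suppose that the true witness $w$ of the root under $\xi_q$ is represented. By (L1), the table in stage $q$ lies in the tile $B(w)$. So $f(P)$ determines $B(w)$, and hence $w$.

Now take a procedure that outputs $f(P)$ with probability at least $\delta$, and fix $q$. An algorithm with access to $\xi_q$ can draw the other inputs itself and simulate the procedure, reading at most one leaf for each query about $D_{2q}$. By Claim~\ref{cl:random}, it finds the true witness with probability at least $\delta-n^{-2}$. By Claim~\ref{cl:hard}, the procedure makes at least $(\delta-2n^{-2})H$ queries about $D_{2q}$ in expectation. Summing over the $\lfloor p/2\rfloor\ge p/3$ stages and using \eqref{eq:H} proves the theorem.
\end{proof}

Finally, we return to the comparison with sequential mechanisms.

\begin{cor}\label{cor:far}
Let $f$ and $\mu$ be as in Theorem~\ref{thm:lower}. As $n\to\infty$, uniformly in $p\ge2$:
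\begin{enumerate}
\item[(1)] every $O$-legal CR-net, with arbitrary local mechanisms, outputs $f(P)$ with probability at most $n^{-1+o(1)}$ over $P\sim\mu$;
\item[(2)] every procedure that computes $f$ with at most one query per agent per round needs $p\,n^{1-o(1)}$ rounds in the worst case.
\end{enumerate}
\end{cor}
\begin{proof}
A CR-net makes $pn$ queries, so (1) follows by solving the bound of Theorem~\ref{thm:lower} for $\delta$. For (2), take $\delta=1$ and note that a round contains at most $n$ queries.
\end{proof}

Part (1) uses only the number of queries. It therefore also applies to lotteries over CR-nets, and to procedures that interleave agents and types in any adaptive order but query only the path of the allocation they output.

\section{Conclusion and Future Work}

Under $O$-legal lexicographic preferences, the two notions of non-bossiness lead to different elicitation costs for strategyproof mechanisms. Non-bossiness of more important types guarantees that $pn$ queries suffice. Ordinary non-bossiness guarantees that $pn^2$ suffice, and for every $p\ge2$ the exponent $2$ cannot be lowered. Our results leave open whether the factor $2^{O(\sqrt{\log n\log\log n})}$ between the bounds can be removed, and how much can be saved when agents may send arbitrary messages about their preferences.

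\appendix
\section{Appendix}

\subsection{Proof of Claim~\ref{cl:hard}}\label{app:hard}

We first analyze one level of the tree. In the \emph{flag game}, a group $\alpha\in[m]$ and a pointer $\rho$ are drawn independently and uniformly. Position $(a,b)\in[m]^2$ has flag $0$ if $a\ne\alpha$ and $b=\rho(a)$, and flag $1$ otherwise. A player opens positions one at a time, sees their flags, and may stop at any point. She wins, and the game ends, when all $m$ positions of group $\alpha$ are open.

\begin{lem}\label{lem:game}
For every deterministic player, the expected number of opened positions is at least $\frac{m(m-1)}4\Pr[\text{win}]$.
\end{lem}
\begin{proof}
For $a\ne a'$, let $W_a=\Pr[\text{win}\mid\alpha=a]$, and let $M_{a,a'}$ be the expected number of positions opened in group $a'$ given $\alpha=a$.

Fix $\rho$ outside $\{a,a'\}$. Consider the auxiliary play in which every position of groups $a$ and $a'$ shows flag $1$, and the other groups show their zeros according to $\rho$. End this play when the player stops or when one of the two groups is completely open. Let $x$ and $x'$ be the numbers of positions it opens in groups $a$ and $a'$.

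Given $\alpha=a$, the real play follows the auxiliary one until it opens $(a',\rho(a'))$. So it opens the $i$-th of those $x'$ positions with probability at least $(m-i+1)/m$, and it opens at least $x'/2$ positions of group $a'$ in expectation. Symmetrically, given $\alpha=a'$, it opens at least $x/2$ positions of group $a$ in expectation.

Given $\alpha=a$, suppose that $(a',\rho(a'))$ is not among the $x'$ positions. Then $x'<m$, the two plays coincide, and a win requires $x=m$. So the probability of winning is at most $x'/m+x/m$. Averaging over the fixed part of $\rho$ gives
\[
W_a\le\frac2m\big(M_{a,a'}+M_{a',a}\big).
\]
Sum this over all ordered pairs $a\ne a'$. The left side becomes $m(m-1)\Pr[\text{win}]$. The right side becomes $\frac4m\sum_{a\ne a'}M_{a,a'}$, which is at most four times the expected number of opened positions.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:hard}]
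We may assume that no leaf is read twice. Call a node \emph{open} once every leaf of its spine has been read.

\smallskip\noindent\textbf{Generating the answers.}
Given the special groups and pointers, the constraints that define $\nu$ involve disjoint sets of symbols. Under one XOR constraint, the symbols revealed before the last are independent and uniform. We can therefore generate the answers as follows. Draw an independent uniform \emph{noise symbol} for every leaf and every $k\in\{0,\dots,h\}$. When a leaf is read, its symbol $k$ is the noise symbol, unless this read opens its ancestor of height $k$. In that case, symbol $k$ is set so that the ancestor's constraint holds. (A leaf is its own ancestor of height $0$.) In this description, the label of a node is used only at the moment when the node opens.

\smallskip\noindent\textbf{One level.}
Fix an internal node $v$. Condition on the algorithm's coins, the noise, and all special groups and pointers other than $(\alpha_v,\rho_v)$. We check that, before the read that opens $v$, the answers depend on $(\alpha_v,\rho_v)$ only through the flags of the children of $v$ opened so far.

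The only labels that depend on $(\alpha_v,\rho_v)$ are those of $v$ and its children. The former has not yet been used, and the latter depend on it only through their flags. The only spines that depend on $(\alpha_v,\rho_v)$ are those of $v$ and of the ancestors from which $v$ is reached through special groups. These spines contain the spine of $v$, so none of these nodes opens before $v$ does.

Each read opens at most one child of $v$, and $v$ opens exactly when all children in its special group are open. So, until $v$ opens, the sequence of opened children is the play of a deterministic player in the flag game. We apply Lemma~\ref{lem:game} and remove the conditioning. At the end of the algorithm,
\[
\sum_{a,b\in[m]}\Pr[v_{ab}\text{ is open}]\ \ge\ \frac{m(m-1)}4\,\Pr[v\text{ is open}].
\]
Applying this at every level shows that the expected number of leaves read is at least $H\cdot\Pr[\text{the root is open}]$.

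\smallskip\noindent\textbf{Success without opening the root.}
Condition on all special groups, the algorithm's coins, and all answers. If the root is not open, some leaf $v$ of its spine is unread. The pointer $\rho_v$ affects only symbol $0$ of that leaf, so it is still uniform over its $m^m$ values. The true witness of the root includes this symbol. Hence the output is correct with conditional probability at most $m^{-m}$. It follows that $\Pr[\text{the root is open}]\ge\delta-m^{-m}$.
\end{proof}

\subsection{Proof of Claim~\ref{cl:random}}\label{app:random}

\begin{proof}
We use the following bound. If independent events have probabilities summing to at most $1$, then at least $L$ of them occur with probability at most $1/L!\le2^{-L}$. This is a union bound over the sets of $L$ events, together with $L\ge4$.

Fix an input in the support of $\nu$, so that every node has a true witness. Consider an internal node $v$ of height $k$ and one of its groups $a$. Put $s=s_{k-1}$, and condition on the layouts of the children. Each of the following bad events has probability at most $2^{-L}$.

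\begin{enumerate}
\item \emph{A given cell of $Y_a$ receives probes from at least $L$ children.} By (L3), each child's translation hits the cell with probability at most $(s^2/m)/s^2=1/m$. There are $s^2$ such events.

\item \emph{A given cell of one of the $L$ boards in $S_a$ receives at least $L$ probes.} At most $s^2$ probes are placed independently among $(32s)^2$ cells. There are $L(32s)^2$ such events.

\item \emph{A given line of $Y_a$ is used by at least $L$ of the boxes $B(w)$, where $w$ ranges over the represented true witnesses of the children in the group.} By (L3), each translated box uses the line with probability at most $(s/m)/s=1/m$. There are $2s$ such events.

\item \emph{A given variable fixed by $g$ loses at least $L/2$ probes in $\sig(g)$, where $g$ is the union of the true witnesses of the $m$ children.} The assignment $g$ fixes at most $s$ variables. On each of the $L$ boards, independently, the probe is discarded with probability at most $2s/(32s)=1/16$. So the event has probability at most $2^L16^{-L/2}=2^{-L}$. There are at most $s$ such events.
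\end{enumerate}

There are at most $K^2s^2\le n^2$ bad events for each pair $(v,a)$, and at most $m^{2h}\le n^2$ pairs. Hence some bad event occurs with probability at most $n^42^{-L}\le n^{-2}$.

Suppose that none occurs. By induction on the height, excluding the first two kinds gives load at most $L^k$ at height $k$. Also by induction, every true witness is represented. Indeed, it is made of true witnesses of children, and these are represented. Excluding the third kind makes $(w_1,\dots,w_m)$ a chain. Excluding the fourth makes this chain full, and makes every $z_{a'}$ clear, since it is a restriction of a clear assignment.

Now average over the input. There is a fixed outcome of the random choices for which, with probability at least $1-n^{-2}$ over $\nu$, the load is at most $L^h$ and the true witness of the root is represented. The load does not depend on the input, so this outcome gives the required layout.
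\end{proof}

\end{document}
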